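# Asymptotic Insensitivity of Spatial Hypercube Queueing Models with Strict Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercube queueing model assumes exponential service times, yet it is applied to emergency fleets whose service times are far from exponential. The usual justification is insensitivity, which does not hold exactly for this model. We prove that it holds asymptotically for zero-queue systems in which the fleet and the call rate grow in proportion. Dispatch may follow arbitrary strict preference lists over finitely many stations, or the closest-unit rule with call locations that have a density. Service times must have a density and a finite mean, both varying continuously with the unit's location. At every load, the steady-state loss probability and the workloads, averaged over stations or regions, converge to limits that depend on the service laws only through their means. The same holds for dispatch probabilities and travel distances, at every load for finitely many stations and at all but countably many loads otherwise. Overflow may be cyclic, and no hazard-rate condition is needed. We also give a bound for finite systems with arbitrary finite-mean service laws. If each station has $n$ identical units and first-choice offered load $a\le n$, the overflow fraction is within a factor $2en$ of Erlang's formula $B(n,a)$, for any lists and any number of stations.

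## 1. Introduction

The hypercube model of Larson (1974) is the standard description of a fleet of emergency units that back each other up. Each call takes the first free unit on its preference list, and the steady state yields workloads, dispatch probabilities and response times. Hua et al. (2026) recently gave an exact iterative method that allows heterogeneous service rates and reaches 30 units. Their method, like Larson's, requires exponential service times. Real service times are sums of travel, on-scene and hospital times, and are not exponential.

The model is used nonetheless, in the belief that only the mean matters in a system without a queue. This is a theorem for the Erlang loss system (Sevastyanov 1957), for loss networks with fixed routing (Burman et al. 1984), and for certain two-server systems with preferences (Wolff and Wrightson 1976). It is false for the hypercube model in general, as Section 5 shows with two units. The observed errors are nevertheless small. Hua et al. (2026, §5.5) simulate uniform, lognormal and gamma service times and find utilizations within 1.4% of the exponential solution. The approximations of Jarvis (1985) and Budge et al. (2009) use only mean service times. Systems with mutual overflow have long resisted analysis in teletraffic theory as well (Wong and Chan 2023). We know of no theorem that justifies the exponential model for general preference lists.

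Large-system limits are a natural place to look for one. Hunt and Kurtz (1994) obtained fluid limits for loss networks with exponential service times, and Kaspi and Ramanan (2011) did so for a single many-server queue with general service times. The difficulty is the steady state. A fluid equilibrium that depends only on the means says nothing if the system oscillates instead of settling there, and general service times destroy the monotonicity normally used to exclude oscillation. In related routing models, Bramson et al. (2012) assume a decreasing hazard rate or a small load, and Foss and Stolyar (2017) assume a load below $1/2$. Vasantam et al. (2017) prove that the equilibrium of a power-of-$d$ loss system is insensitive and conjecture its global stability.

Our main contribution is a steady-state insensitivity theorem for large zero-queue hypercube models (Theorem 1). It assumes strict preferences and service laws with a density and a finite mean that vary continuously with location. It covers arbitrary lists over large stations, and closest-unit dispatch among units spread over a city, with any pattern of overloaded regions. Regional workloads and the loss probability are asymptotically insensitive at every load. Dispatch probabilities are asymptotically insensitive outside a countable set of loads, which is empty for finitely many stations. The limit is given by an inventory process that does not involve the fleet size.

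Our second contribution is a bound for finite systems (Theorem 2). When stations have equal sizes and equal first-choice loads not exceeding capacity, Erlang's formula gives the overflow fraction up to a factor linear in the station size. This holds for every finite-mean service law, including constant service times.

The proofs borrow the occupation-measure method of Hunt and Kurtz (1994), the backward construction of Loynes (1962), the rising sun argument of Riesz (1932), and the admission-order coupling of Sonderman (1979). The inventory process is a form of greedy dynamic matching (see Kanoria 2021). Its stability under the addition of one item is familiar from online matching (Gupta and Lewi 2012, Yang and Yu 2026). The new step is a balance identity between the fleet and an inventory with a steady supply, which rules out oscillation without any monotonicity in the ages of the calls.

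Section 2 gives the model and its reformulation. Section 3 states the limit theorem, and Section 4 the finite-system bound. Section 5 gives a sensitive example, and Section 6 concludes. Complete proofs are in the E-Companion.

## 2. The Spatial Hypercube Queueing Model

### 2.1. Model

Let $\mathcal X$ be a compact metric space of unit locations. We add an isolated point $\partial$, which stands for losing the call, and write $\bar{\mathcal X}=\mathcal X\cup\{\partial\}$. A call is described by a continuous cost function $c$ on $\bar{\mathcal X}$. It takes a free unit whose location has the least cost, unless $\partial$ is cheaper. There is no queue.

The $N$-th system has units at $z_1,\dots,z_N$. These locations may coincide and may depend on $N$, and $N^{-1}\sum_i\delta_{z_i}$ converges weakly to a measure $\mu$. Calls form a Poisson process with intensity $N\,dt\,\lambda(dc)$, where $\lambda$ is a finite measure of mass $|\lambda|>0$. Service times are independent. At location $z$ they have law $G_z$, tail $\bar G_z$ and mean $m(z)$. The *capacity measure* is
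$$r(dz)=\mu(dz)/m(z).$$

Let $\mathscr H$ be the compact space of closed subsets of $\bar{\mathcal X}$ that contain $\partial$, with the Hausdorff metric.

**Assumption 1 (Strict Preferences).** For each $H\in\mathscr H$, $\lambda$-almost every $c$ has a unique minimizer $\tau(c,H)$ on $H$.

**Assumption 2 (Service Laws).** Each $G_z$ has a density $g_z$, and $z\mapsto g_z$ is continuous into $L^1((1+s)\,ds)$.

Assumption 1 holds in the two standard settings.

1. *Stations.* The set $\mathcal X$ is finite, and each demand node has an arbitrary complete or partial list of stations. Assumption 2 then says only that each station's law has a density and a finite mean.
2. *Closest-unit dispatch.* Here $\mathcal X\subset\mathbb R^2$, a call at $x$ has $c(z)=|x-z|$, and $c(\partial)$ exceeds all distances. Call locations have a density on a bounded region. Almost every point has a unique nearest point in a given closed set, because the distance function is differentiable almost everywhere.

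Each system has a unique stationary version. Indeed, it is dominated by an infinite-server queue with finite mean service time, and so regenerates whenever that queue empties. We always use this version. Let $H^N_t\in\mathscr H$ consist of $\partial$ and the locations of the free units, and let $\pi^N$ be its law. Let $x^N_t=N^{-1}\sum_{i\text{ busy}}\delta_{z_i}$.

For a law $\pi$ on $\mathscr H$, define the *dispatch measure*
$$Q(\pi)(dc,dz)=\lambda(dc)\,\pi\{H:\tau(c,H)\in dz\},$$
and let $u(\pi)$ be its marginal on $\bar{\mathcal X}$. We write $Q(H)$ and $u(H)$ when $\pi=\delta_H$. Since Poisson arrivals see time averages, $Q(\pi^N)$ records which locations serve which calls. The loss probability is $u(\pi^N)(\{\partial\})/|\lambda|$.

By Assumption 1, $Q(H)$ is weakly continuous in $H$. Also, a call that chooses a point of $H$ from a larger set chooses the same point from $H$. Hence
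$$H\subset H'\quad\Longrightarrow\quad u(H')\le u(H)\ \text{ on } H. \tag{1}$$

### 2.2. Model Reformulation

An *inventory process* is a finite counting measure on $\mathcal X$ that gains items from a supply stream. Each call removes its cheapest item, or chooses $\partial$. The free units of a fleet form an inventory process whose supply stream is the service completions.

Inventory processes are monotone. Suppose $Y\le Y'$ and both receive a call without ties. Either they choose the same point, or $Y'$ removes an item at a location where $Y$ has none. So the order persists, and the difference in total size does not increase. The order also persists if $Y'$ receives more items, receives fewer calls, or assigns a lower cost to $\partial$.

We now replace the completions by a Poisson supply. Given a finite measure $R$ on $\mathcal X$, let items arrive with intensity $dt\,R(dz)$ and, independently, calls with intensity $dt\,\lambda(dc)$. Let $Y^L$ be the inventory at time $0$ when it starts empty at time $-L$. By monotonicity, the sets $H^L=\operatorname{supp}Y^L\cup\{\partial\}$ increase with $L$. They converge in $\mathscr H$ to the closure $H^\infty$ of their union. Let $\pi^R$ be the law of $H^\infty$, and put $U^R=u(\pi^R)$.

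**Proposition 1 (Inventory Limit).** *Under Assumption 1:*

1) *$U^R\le R$ on $\mathcal X$. The set $Z^R=\operatorname{supp}(R-U^R|_{\mathcal X})\cup\{\partial\}$ is almost surely contained in $H^\infty$.*

2) *If $U^R\le r\le R$ on $\mathcal X$, then $U^R=U^r$.*

Thus all supply outside $Z^R$ is used, and every point of $Z^R$ is always available. The proof is in §EC.1.

## 3. Insensitivity and Convergence Analysis

The shape of the service law enters through three properties of a single location. In the next lemma, $\alpha$ represents admissions per unit, $x_t$ the busy fraction, and $d_t$ the completion rate.

**Lemma 1.** *Let Assumption 2 hold, and let $G=G_z$ have density $g$ and mean $m$. Let $\alpha$ be a stationary random measure on $\mathbb R$ with mean rate $\bar\alpha$, such that $\alpha(I)\le\kappa(1+|I|)$ for all intervals $I$. Put $x=\bar G*\alpha$ and $d=g*\alpha$, and suppose $x\le1$.*

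1) (**Throughput**) *If $\alpha\ge b\,\mathbb 1\{x_t<1\}\,dt$ for a constant $b\ge0$, then $\bar\alpha\ge\min(b,1/m)$. If also $\bar\alpha=b<1/m$, then $\alpha=b\,dt$.*

2) (**Saturation**) *If $\bar\alpha=1/m$, then $\alpha=dt/m$.*

3) (**Bursts**) *There is a constant $M\ge\sup_z1/m(z)$, depending only on $\kappa$ and the family $(G_z)$, such that $\bar\alpha<1/m$ implies*
$$\mathbb E\big[(M-d_0)^+\,\mathbb 1\{x_0<1\}\big]>\mathbb E(d_0-M)^+.$$

**Proof** (Sketch): Feed the admissions into a fluid queue of speed slightly below $1/m$. That queue is busy whenever the location is full, which gives part 1. Part 2 reduces to the equation $\alpha=g*\alpha$. Part 3 holds because only a fraction of a burst of admissions returns as a burst of completions. Details are in §EC.2. ∎

**Theorem 1 (Asymptotic Insensitivity).** *Let Assumptions 1 and 2 hold, and let $N\to\infty$.*

1) (**Workloads and Losses**) *$u(\pi^N)\to U^r$ weakly, and $x^N_0\to m\,U^r|_{\mathcal X}$ weakly in probability.*

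2) (**Dispatch Probabilities**) *Replace $\lambda$ by $\theta\lambda$, where $\theta>0$. Then $Q(\pi^N)\to Q(\pi^r)$ weakly for all $\theta$ outside a countable set that depends only on $r$ and $\lambda$. This set is empty if $\mathcal X$ is finite.*

The limits involve the service laws only through $m$. Exponential laws with the same means also satisfy Assumption 2. So the true system and its exponential hypercube model have the same limits. Part 2 includes the probability that a given station serves a given node, and the distribution and mean of the travel distance.

**Proof** (Sketch):

(i) Take a subsequential fluid limit, and let $\mathcal S$ be the set of locations that are always full in it. Let $R$ have $\mu$-density $1/m$ on $\mathcal S$ and $M$ elsewhere.

(ii) Compare the fleet with an inventory whose supply is topped up to rate $R$. A balance identity shows that locations outside $\mathcal S$ admit calls at rate at least $U^R$ whenever they are not full.

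(iii) By Lemma 1, the fleet's mean dispatch rate is at least $U^R$ everywhere. Both measures have mass $|\lambda|$, so they are equal. Proposition 1 identifies them with $U^r$.

(iv) For part 2, a fraction $\varepsilon$ of the calls in the comparison inventory is given a random price for $\partial$. Their loss rate measures dispatch costs, and bounds the fleet between the inventory limits at loads $\theta(1-\varepsilon)$ and $\theta$.

The full proof is in §§EC.3–EC.6. ∎

**Corollary 1 (Locally Underloaded Fleets).** *Under Assumptions 1 and 2, let $F=\operatorname{supp}\mu\cup\{\partial\}$, and suppose $u(F)\le\rho r$ on $\mathcal X$ for some $\rho<1$. Then $Q(\pi^N)\to Q(F)$.*

For closest-unit dispatch, if demand is at most $\rho$ times capacity in every region, then travel distances and the loss probability tend to zero. No admissible service law can sustain congestion on the scale of the city.

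## 4. Bounds for Finite Systems

Theorem 1 gives no rate. We now give an explicit bound that needs neither a limit nor a density.

Consider finitely many stations and Poisson calls with arbitrary nonempty lists of stations. Station $k$ has $n_k$ units with a common service law on $(0,\infty)$ of finite mean $m_k$. Let $\lambda_k$ be the rate of calls whose first choice is $k$, and let $a_k=\lambda_km_k$. Let $f$ be the steady-state fraction of calls that find their first-choice station full. Write
$$B(n,a)=\frac{a^n/n!}{\sum_{i=0}^n a^i/i!}.$$

**Theorem 2 (Overflow Bound).** *For $\varepsilon>0$, let $B_\varepsilon=\max_kB(n_k,(1+\varepsilon)a_k)$. Then*
$$f\le\frac{B_\varepsilon}{\varepsilon(1-B_\varepsilon)}.$$
*If $n_k=n$ and $a_k=a\le n$ for all $k$, then*
$$\frac{B(n,a)}{4n}\le f\le 2en\,B(n,a).$$

**Proof** (Sketch): Stretch time by the factor $1+\varepsilon$ whenever station $k$ is full. The stretched station admits calls at least as fast as an isolated Erlang system with service times $1+\varepsilon$ times longer. So a station that is often full must carry more than its own demand, and the stations cannot all do so. Details are in §EC.8. ∎

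For $a=\rho n$ with $\rho<1$, we obtain $f=(\rho e^{1-\rho})^{n+O(\log n)}$, uniformly in the lists, the service laws and the number of stations.

## 5. A Sensitive Example

Consider two units and one demand node of rate $1$ with list $(1,2)$. Unit 1 has exponential service times of mean $1$. Unit 2 has service time $S$ of mean $1$.

Unit 1 is a two-state Markov chain, and it is busy when unit 2 starts a service. So it is free at the end of that service with probability $(1-\mathbb Ee^{-2S})/2$. The mean time to the next overflow is $2$ if unit 1 is busy and $3$ if it is free. The workload of unit 2 is therefore
$$\frac{2}{7-\mathbb Ee^{-2S}}.$$
This equals $3/10$ for exponential $S$ and $8/27$ for gamma $S$ of shape $2$.

Exact insensitivity thus fails. Moreover, $N/2$ independent copies of this system, each with its own two-unit list, have a sensitive loss probability for every even $N$. A large fleet alone is not enough. Some regularity of the preferences, such as that of Section 2.1, is needed.

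## 6. Conclusion

For large zero-queue fleets with strict preferences and service laws satisfying Assumption 2, the exponential hypercube model gives asymptotically correct regional workloads and loss probabilities at every load. It also gives the correct dispatch probabilities, except possibly at countably many loads when the location space is infinite.

Theorem 1 does not resolve single units in a diffuse fleet, or distances on the scale of the spacing between units. It does not cover constant service times, or service times that depend on the call's location. We do not know whether exceptional loads actually occur.

---

# E-Companion

We identify a measure that is absolutely continuous with respect to $\mu$ with its density. For laws on $\mathscr H$, we write $\pi\preceq\pi'$ if they have a coupling with $H\subset H'$. This order is preserved by mixtures and weak limits.

We use three standard results.

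- **Poincaré inequality** (Last and Penrose 2017, Theorem 18.7). A square-integrable function $\Phi$ of a Poisson process $\omega$ with intensity $\Lambda$ satisfies $\operatorname{Var}\Phi\le\mathbb E\int(\Phi(\omega+\delta_p)-\Phi(\omega))^2\Lambda(dp)$.
- **Choquet–Deny theorem** (1960). If $g$ is a probability density on $\mathbb R$, every bounded continuous solution of $\phi=g*\phi$ is constant.
- **Watanabe's theorem** (see Brémaud 1981). A marked point process with a deterministic stochastic intensity is Poisson.

## EC.1. Proof of Proposition 1

1) Counting supplied and removed items gives
$$\mathbb EY^L=LR-\int_0^L\mathbb E\,u(H^s)\,ds\quad\text{on }\mathcal X.$$
Thus $\mathbb EY^L/L\to R-U^R$ weakly, and this limit is nonnegative.

Let $O$ be an open set meeting its support. Then $\liminf\mathbb EY^L(O)/L>0$. By monotonicity, one additional item or call changes $Y^L(O)$ by at most one. The Poincaré inequality gives $\operatorname{Var}Y^L(O)\le L(|R|+|\lambda|)$. Hence $\mathbb P(Y^L(O)=0)\to0$, and $H^\infty$ meets $O$ almost surely. Letting $O$ range over a countable base gives $Z^R\subset H^\infty$.

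2) Since $r\le R$, we have $\pi^r\preceq\pi^R$. Part 1 and (1) give $U^R\le U^r$ on $Z^r$. Outside $Z^r$ we have $U^R\le r=U^r$. Both measures have mass $|\lambda|$, so they are equal. ∎

## EC.2. Proof of Lemma 1

Put $p=\mathbb P(x_0<1)$. We have $\mathbb Ex_0=m\bar\alpha$ and $\mathbb Ed_0=\bar\alpha$. So $p=0$ exactly when $\bar\alpha=1/m$. The path $x$ is right-continuous, and Fubini's theorem gives
$$x_t=\int\alpha((t-s,t])\,G(ds),\qquad x_t-x_s=\alpha((s,t])-\int_s^td_v\,dv. \tag{EC.1}$$

1) It suffices to treat $b<1/m$, since the hypothesis persists when $b$ is lowered. Fix $\beta\in(b,1/m)$, and choose $L$ with
$$\beta m+\int_{s>L}\kappa(1+s)\,G(ds)<1.$$
By (EC.1), if $x_t=1$ then $\alpha((t-s,t])>\beta s$ for some $s\le L$. Define
$$W_t=\sup_{-L\le v\le t}\{\alpha((v,t])-\beta(t-v)\},\qquad O=\{t\in(-L,T]:W_t>0\}.$$
The process $W$ is the content of a fluid queue with input $\alpha$ and speed $\beta$. Every $t\in[0,T]$ with $x_t=1$ lies in $O$.

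The set $O$ is a countable union of busy periods, and the input during each is at least $\beta$ times its length. So $\alpha(O)\ge\beta|O|$. On $[0,T]\setminus O$ we have $\alpha\ge b\,dt$. Therefore
$$\alpha((-L,T])\ge bT+(\beta-b)\,\big|\{t\in[0,T]:x_t=1\}\big|.$$
Take expectations, divide by $T$ and let $T\to\infty$. This gives $\bar\alpha\ge b+(\beta-b)(1-p)$. If $\bar\alpha=b$, then $p=1$. In that case $\alpha\ge b\,dt$, and equality of the means forces $\alpha=b\,dt$.

2) Here $x\equiv1$, so (EC.1) gives $\alpha=(g*\alpha)\,dt$. The convolution of $\alpha$ with any continuous compactly supported function is then a bounded continuous solution of $\phi=g*\phi$, and is constant. So $\alpha$ is a multiple of Lebesgue measure, and $x\equiv1$ makes the multiple $1/m$.

3) The family $(g_z)$ is compact in $L^1$. So there is an $L$, the same for all $z$, such that $g_1=\min(g,L)\mathbb 1_{[0,L]}$ leaves a remainder $g_2=g-g_1$ of mass at most $1/2$. Put $M_0=2L\kappa(1+L)$, so that $g_1*\alpha\le M_0/2$. Let $\gamma=\mathbb E(d_0-M_0)^+$.

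At almost every $t$ with $x_t=1$, the derivative of $x$ is zero. By (EC.1), the measure $\alpha^+=\alpha-d_t\mathbb 1\{x_t=1\}\,dt$ is therefore nonnegative. Its mean rate is $\mathbb E[d_0\mathbb 1\{x_0<1\}]$. Hence
$$\alpha\le M_0\,dt+\sigma,\qquad \sigma=(d_t-M_0)^+\mathbb 1\{x_t=1\}\,dt+\alpha^+,$$
and $\sigma$ has mean rate at most $\gamma+M_0p$.

It follows that $d=g_1*\alpha+g_2*\alpha\le M_0+g_2*\sigma$. So $\gamma\le(\gamma+M_0p)/2$, that is, $\gamma\le M_0p$. For any $M\ge4M_0$ and $p>0$,
$$\mathbb E\big[(M-d_0)^+\mathbb 1\{x_0<1\}\big]\ge Mp-M_0p-\gamma\ge2M_0p>\gamma\ge\mathbb E(d_0-M)^+.\qquad∎$$

## EC.3. Stationary Fluid Limits

Let $A^N$ be the random measure on $\mathbb R\times\bar{\mathcal X}$ that puts mass $1/N$ at the time and destination of each call. It is stationary, with mean $dt\,u(\pi^N)$. The sequence is tight for the vague topology.

Fix a subsequence along which $A^N$ converges in law to some $A$. By Skorokhod's representation, we may assume the convergence is almost sure. The limit is stationary and has time marginal $|\lambda|\,dt$. Its mean is $dt\,\bar u$, where $\bar u=\lim u(\pi^N)$. Martingale arguments below are always made within a single system.

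Let $h_z=g_z/\bar G_z$ be the hazard rate, set to zero where $\bar G_z=0$. Define
$$d^N_t=N^{-1}\sum_{i\text{ busy}}h_{z_i}(\text{age of the service at }i)\,\delta_{z_i}.$$
Given the observed history, completions have intensity $Nd^N_t$, where we use the predictable version. Define measures on $\mathcal X$ by
$$x_t(dz)=\int_{s\le t}\bar G_z(t-s)\,A(ds,dz),\qquad d_t(dz)=\int_{s\le t}g_z(t-s)\,A(ds,dz).$$

**Lemma EC.1.** *For each $t$ and $\phi\in C(\mathcal X)$, we have $x^N_t(\phi)\to x_t(\phi)$ and $d^N_t(\phi)\to d_t(\phi)$ in $L^1$.*

*Proof.* For a function $w(s,z)$ of age and location, let $I^N(w)$ be $1/N$ times its sum over the services in progress at time $t$. Let
$$I(w)=\int_{s\le t}w(t-s,z)\,\bar G_z(t-s)\,A(ds,dz).$$
Both $\mathbb E|I^N(w)|$ and $\mathbb E|I(w)|$ are at most $|\lambda|\,\|w\|$, where $\|w\|=\sup_z\int|w(s,z)|\bar G_z(s)\,ds$.

We need the cases $w=\phi(z)$ and $w=\phi(z)h_z(s)$. Both are limits in this seminorm of continuous compactly supported functions. To see this, approximate at one $z$, extend to a neighborhood by Assumption 2, and use a partition of unity.

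So let $w$ be continuous with compact support. In $I^N(w)$, replace the indicator that a call admitted at time $s$ is still in service by its conditional mean $\bar G_z(t-s)$. In order of admission, the changes are martingale differences, with total variance $O(1/N)$. The resulting sum converges to $I(w)$ because $A^N\to A$, and it is bounded in $L^2$. ∎

Fix a refining sequence of finite partitions of $\mathcal X$ into $\mu$-continuity sets with diameters tending to zero.

Lemma EC.1 gives $x_t\le\mu$ at rational times. There is an $s_0>0$ with $\bar G_z(s_0)\ge1/2$ for all $z$. Hence $A(I\times\cdot)\le\kappa(1+|I|)\mu$ on $\mathcal X$, for a constant $\kappa$ and all intervals $I$. By martingale convergence,
$$A(dt,dz)=\alpha_z(dt)\,\mu(dz)\quad\text{on }\mathbb R\times\mathcal X,$$
where $\alpha_z$ is the limit of $A(\cdot\times C)/\mu(C)$ over the cells $C$ containing $z$. This construction commutes with time shifts.

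Thus, for $\mu$-almost every $z$, the measure $\alpha_z$ satisfies the hypotheses of Lemma 1, with mean rate $\bar u(z)\le1/m(z)$. The densities of $x_t$ and $d_t$ are $(\bar G_z*\alpha_z)(t)$ and $(g_z*\alpha_z)(t)$. We write $y_t(z)=1-x_t(z)$ for the free fraction.

For each fixed cell $C$, Lemma EC.1 gives $d^N_t(C)\to d_t(C)$ in $L^1$, because $\mathbb Ed_t\ll\mu$. We can therefore choose partitions $\mathcal P_N$ from our sequence, with diameters tending to zero slowly enough that
$$\int_0^1\mathbb E\sum_{C\in\mathcal P_N}|d^N_t(C)-d_t(C)|\,dt\to0. \tag{EC.2}$$

## EC.4. A Lower Bound on Availability

For each $N$, consider an inventory process on $[0,1]$ whose calls have intensity $N\,dt\,\lambda(dc)$. Let $J^N_t\in\mathscr H$ be its set of available points. Suppose the same probability space carries a Poisson process of *reference items*, with intensity $N\,dt\,R(dz)$, that is independent of the calls.

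Call a reference item $(t,z)$ *$(\eta,k)$-covered* if at time $t$ the inventory either receives an item within distance $\eta$ of $z$, or already holds $k$ items within that distance.

**Lemma EC.2.** *Suppose that, for all $\eta>0$ and $k$, the expected number of uncovered reference items is $o(N)$. Then every limit in law of the occupation measures $dt\,\delta_{J^N_t}$ is almost surely of the form $dt\,\pi_t$, with $\pi_t\succeq\pi^R$ for almost every $t$.*

*Proof.* Fix $L$. For $t\ge L/N$, start an empty reference inventory at time $t-L/N$, and drive it by the reference items and the calls. Let $\hat J^N_t$ be its available set at time $t$. This set has the law of $H^L$, and its values at times more than $L/N$ apart are independent. So its occupation measure converges to $dt\otimes\operatorname{Law}(H^L)$.

Consider three conditions on the window $[t-L/N,t]$.

- It contains fewer than $k$ reference items.
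- Whenever a call $c$ chooses $v$ in the reference inventory while another location $v'$ is in stock, $c$ is smaller everywhere on the closed $\eta$-ball about $v$ than anywhere on that about $v'$.
- All its reference items are $(\eta,k)$-covered.

The probability of the first two does not depend on $N$ or $t$. By Assumption 1, it tends to one as $k\to\infty$ and $\eta\to0$. The probability that the third fails, integrated over $t$, is at most $(L/N)\,o(N)$.

Under these conditions we maintain an injective matching from the reference items in stock to actual items within distance $\eta$. A new reference item is matched to the simultaneous actual item, or to an unmatched one among the $k$ nearby.

Suppose a call removes an actual item matched to a reference item at $v'$. Then its reference choice $v$ equals $v'$. Otherwise the actual inventory would have had a cheaper option within distance $\eta$ of $v$, namely a matched item or $\partial$. We delete this matched pair. At any other call, we only unmatch the reference item removed, if there is one.

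Hence $\hat J^N_t$ lies in the closed $\eta$-neighborhood of $J^N_t$. It follows that every joint limit of the occupation measures of $(\hat J^N_t,J^N_t)$ is carried by $\{\hat J\subset J\}$. So $\pi_t\succeq\operatorname{Law}(H^L)$ for almost every $t$. Let $L\to\infty$. ∎

## EC.5. Proof of Theorem 1, Part 1

**Step 1: The comparison inventory.** Let $R$ be any measure with a bounded $\mu$-density. Write $U=U^R$, $Z=Z^R$ and $V=\mathcal X\setminus Z$, so that $U=R$ on $V$.

The comparison inventory runs on $[0,1]$. It starts with the fleet's free units and receives the same calls. It receives an item at each of the fleet's service completions. It also receives *extra items* with intensity
$$N\sum_{C\in\mathcal P_N}\big(R(C)-d^N_t(C)\big)^+\mu(dz\mid C).$$
By monotonicity, it always contains the fleet's free units. The number of extra items differs from its compensator by $O(\sqrt N)$ in $L^2$. By (EC.2) and martingale convergence along the partitions, the extra items, scaled by $1/N$, therefore converge in probability to $(R-d_t)^+\,dt\,\mu(dz)$.

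The total supply rate in cell $C$ is $N\max(R(C),d^N_t(C))$. Select each item supplied in $C$ with probability $R(C)/\max(R(C),d^N_t(C))$. For each selected item, create a reference item at the same time, with a fresh location drawn from $R(\cdot\mid C)$.

The calls and the reference items have deterministic intensities and no common times. By Watanabe's theorem, they are independent Poisson processes, the latter with intensity $N\,dt\,R(dz)$. For large $N$ every reference item is covered in the comparison inventory, so Lemma EC.2 applies to it.

**Step 2: Passing to the limit.** Pass to a further subsequence, and a further Skorokhod representation, along which the joint occupation measure of the two available sets also converges almost surely. Denote its marginals by $dt\,\pi_t$ for the fleet and $dt\,\pi'_t$ for the comparison inventory. For almost every $t$,
$$\pi_t\preceq\pi'_t,\qquad \pi^R\preceq\pi'_t.$$

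Scaled dispatches differ from their compensators by martingales of variance $O(1/N)$, and $u$ is continuous on $\mathscr H$. So $A=dt\,u(\pi_t)$ on $[0,1]$, and the scaled dispatches of the comparison inventory converge to $A'=dt\,u(\pi'_t)$.

The scaled difference of the two inventories at time $\delta\in(0,1]$ converges to the following measure on $\mathcal X$:
$$e_\delta=\Big(\int_0^\delta(R-d_t)^+dt\Big)\mu+A([0,\delta]\times\cdot)-A'([0,\delta]\times\cdot)\ \ge0. \tag{EC.3}$$
In particular, $A'([0,\delta]\times\cdot)\ll\mu$ on $\mathcal X$. Proposition 1 and (1) give
$$A'\le dt\,U\quad\text{on }[0,1]\times Z. \tag{EC.4}$$

Let $K_t=\operatorname{supp}(y_t\mu)\cup\{\partial\}$. We claim that, for almost every $t$, the law $\pi_t$ is carried by sets containing $K_t$.

Let $O$ belong to a countable base of open sets, and suppose $y_t(O):=\int_Oy_t\,d\mu>0$. The function $t\mapsto y_t(O)$ is continuous, by (EC.1) and because $A$ has no atoms in time. So there are rationals $s<t<s'$ with $y_s(O)>|\lambda|(s'-s)$. For large $N$, the free units in $O$ at time $s$ outnumber all calls in $(s,s']$. Thus $H^N$ meets $O$ throughout this interval, and in the limit the available set meets $\bar O$. Countably many such intervals suffice, which proves the claim.

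By (1), the claim implies
$$A'\le A\quad\text{on }\{(t,z):z\in K_t\}. \tag{EC.5}$$

**Step 3: The balance identity.** Put $\Delta_\delta=\delta U(Z)-A'([0,\delta]\times Z)$, which is nonnegative by (EC.4). Every call has a destination, so
$$A'([0,\delta]\times V)=\delta|\lambda|-A'([0,\delta]\times Z)=\delta R(V)+\Delta_\delta.$$
Also $\mathbb EA([0,\delta]\times V)=\delta\int_V\mathbb Ed_0\,d\mu$. Take expectations in (EC.3), and use $(R-d)^++d-R=(d-R)^+$. This gives
$$\mathbb E\,e_\delta(V)+\mathbb E\,\Delta_\delta=\delta\int_V\mathbb E(d_0-R)^+\,d\mu. \tag{EC.6}$$

Let $P=\{z:\inf_{0\le t\le\delta}y_t(z)>0\}$. Almost every point of $P$ lies in $\operatorname{supp}(\mu|_P)$, which is contained in $K_t$ for all $t\in[0,\delta]$. By (EC.3) and (EC.5), the density of $e_\delta$ on $P$ is at least $\int_0^\delta(R-d_t)^+dt$. By stationarity,
$$\mathbb E\,e_\delta(V)\ge\delta\int_V\mathbb E\Big[(R-d_0)^+\,\mathbb 1\Big\{\inf_{|t|\le\delta}y_t>0\Big\}\Big]d\mu.$$

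A stationary random measure has almost surely no atom at $0$, so $y$ is continuous there. Dividing (EC.6) by $\delta$ and letting $\delta\downarrow0$ gives
$$\int_V\mathbb E\big[(R-d_0)^+\mathbb 1\{y_0>0\}\big]\,d\mu\le\int_V\mathbb E(d_0-R)^+\,d\mu. \tag{EC.7}$$

**Step 4: The choice of $R$.** Let $\mathcal S=\{z:\bar u(z)=1/m(z)\}$. Take $R=1/m$ on $\mathcal S$ and $R=M$ elsewhere, with $M$ from Lemma 1. Then $r\le R$.

On $\mathcal S$, part 2 of Lemma 1 gives $d_0=R$, so both integrands in (EC.7) vanish. Outside $\mathcal S$, part 3 makes the left integrand strictly larger than the right. Hence $\mu(V\setminus\mathcal S)=0$, and the right side of (EC.6) is zero.

It follows that $\Delta_1=0$ almost surely, so equality holds in (EC.4). By (EC.5) and stationarity, $\bar u(\{\partial\})\ge U(\{\partial\})$ and
$$\alpha_z\ge U(z)\,\mathbb 1\{y_t(z)>0\}\,dt\quad\text{for }\mu\text{-almost every }z\notin\mathcal S.$$

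**Step 5: Identification.** Outside $\mathcal S$ we have $\bar u<1/m$, so part 1 of Lemma 1 gives $\bar u\ge U$. On $\mathcal S$ we have $\bar u=R\ge U$. Thus $\bar u\ge U$ on all of $\bar{\mathcal X}$. The total masses agree, so $\bar u=U^R$.

Since $\bar u\le r\le R$ on $\mathcal X$, Proposition 1 gives $\bar u=U^r$. The equality cases of Lemma 1 then give $\alpha_z=U^r(z)\,dt$. Therefore, as measures,
$$A=dt\,U^r,\qquad d_t=U^r|_{\mathcal X},\qquad y_t\mu=m\,(r-U^r|_{\mathcal X}). \tag{EC.8}$$
The limit does not depend on the subsequence. With Lemma EC.1, this proves part 1. ∎

## EC.6. Proof of Theorem 1, Part 2

Define
$$\Psi(H)=\int\exp\big(\min_Hc-c(\partial)\big)\,\lambda(dc).$$
This function is bounded, continuous and nonincreasing in $H$. Let $\psi(\theta)$ be its mean under the inventory limit with supply $r$ and demand $\theta\lambda$. By monotonicity, $\psi$ is nondecreasing.

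We prove convergence at every $\theta$ where $\psi$ is left-continuous. The remaining values form a countable set that depends only on $r$ and $\lambda$. By rescaling $\lambda$, we may take $\theta=1$. Let $\bar\pi$ be a subsequential limit of $\pi^N$. By stationarity, $\bar\pi=\mathbb E\int_0^1\pi_t\,dt$.

**Step 1: $\bar\pi\succeq\pi^r$.** Construct the reference items of §EC.5 with $R=r$. We check that they are covered for the fleet's own inventory of free units.

Reference items that come from completions are covered directly. By (EC.8), the extra items have limiting intensity $r-U^r$. So all but $o(N)$ of the remaining reference items lie within distance $\eta/2$ of its support.

Cover that support by finitely many balls of radius $\eta/4$ centered in it. By (EC.8), each has a positive limiting mass of free units. Apply Lemma EC.1 on a time grid so fine that the calls between grid points cannot exhaust this mass. With probability tending to one, each ball then holds at least $k$ free units throughout $[0,1]$. Lemma EC.2 gives $\pi_t\succeq\pi^r$, and hence $\bar\pi\succeq\pi^r$.

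**Step 2: The reverse bound.** Keep $R=r$, and fix $\varepsilon\in(0,1)$. In the comparison inventory only, mark each call independently with probability $\varepsilon$. Lower the cost $c(\partial)$ of each marked call by an independent standard exponential variable.

The modified demand still satisfies Assumption 1 and has mass $|\lambda|$. Let $\tilde u$ be its dispatch map and $\tilde\pi$ its inventory limit with supply $r$. Then
$$\tilde u(H)(\{\partial\})=(1-\varepsilon)\,u(H)(\{\partial\})+\varepsilon\Psi(H). \tag{EC.9}$$

The comparison inventory still contains the fleet's free units, and Lemma EC.2 gives $\pi'_t\succeq\tilde\pi$. So (EC.3), (EC.4) and (EC.6) hold with $U$ and $Z$ computed from the modified demand. Their derivations did not use (EC.5). Since $d_0\le r$, the right side of (EC.6) is zero. Thus $\tilde u(\pi'_t)$ and $\tilde u(\tilde\pi)$ give the same mass to $\partial$ for almost every $t$.

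Both terms of (EC.9) are nonincreasing in $H$, so this forces $\pi'_t(\Psi)=\tilde\pi(\Psi)$. Since $\pi_t\preceq\pi'_t$, we obtain
$$\bar\pi(\Psi)\ge\tilde\pi(\Psi)\ge\psi(1-\varepsilon).$$
The last inequality holds because deleting the marked calls enlarges the inventory.

If $\psi$ is left-continuous at $1$, then $\bar\pi(\Psi)\ge\pi^r(\Psi)$. Use Step 1 to couple $H^\infty\subset H$, where $H$ has law $\bar\pi$. Almost surely, $\min_Hc=\min_{H^\infty}c$ for $\lambda$-almost every $c$. By Assumption 1, the minimizers agree. Hence $Q(\bar\pi)=Q(\pi^r)$, and continuity of $Q$ gives $Q(\pi^N)\to Q(\pi^r)$.

**Step 3: Finite $\mathcal X$.** We show that $\psi$ is left-continuous at $1$. Couple the demands $\theta\lambda$, for $\theta\le1$, by thinning. Let $Y_\theta(t)\in\{0,1,\dots,\infty\}^{\mathcal X}$ be the increasing limit of the inventories started empty in the remote past. Let $Y_*=\lim_{\theta\uparrow1}Y_\theta\ge Y_1$.

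Both $Y_*$ and $Y_1$ are stationary functions of the past input. Both follow the inventory dynamics with all calls, where $\infty-1=\infty$. Let $H_*\supset H_1$ be their available sets. Then $\psi(1-)=\mathbb E\Psi(H_*)$, and Proposition 1 gives $\mathbb Eu(H_*)\le r$ on $\mathcal X$. The argument for part 2 of Proposition 1 now yields $\mathbb Eu(H_*)=\mathbb Eu(H_1)$.

Let $I$ consist of $\partial$ and the stations where $Y_1$ is infinite. This set is constant in time, so it is deterministic by ergodicity of the Poisson input. By (1) and the equality of means,
$$u(H_*)(I)=u(H_1)(I)\quad\text{almost surely}. \tag{EC.10}$$

Suppose that, with positive probability, some preference list of positive rate makes different choices in $H_*$ and $H_1$ at time $0$. Let $v$ be its most preferred point of $I$. Then $Y_1$ has a finite number $j$ of items preferred to $v$, and $Y_*$ has more than $j$.

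With positive probability, the interval $(0,1]$ contains no supply and exactly $j$ calls, all with this list. At time $1$ the list then chooses $v$ in $H_1$ and a point outside $I$ in $H_*$. Every call sent into $I$ by $H_*$ is also sent there by $H_1$, so this contradicts (EC.10).

Hence the choices agree almost surely, and $\psi(1-)=\psi(1)$. ∎

## EC.7. Proof of Corollary 1

We have $Z^r\subset H^\infty\subset F$, so (1) gives $u(F)\le U^r$ on $Z^r$. Outside $Z^r$ we have $u(F)\le r=U^r$. The masses agree, so $U^r=u(F)$. Then $r-U^r\ge(1-\rho)r$ on $\mathcal X$, which gives $Z^r=F$ and $\pi^r=\delta_F$.

The same argument applies to demand $\theta\lambda$ for every $\theta\le1$. So $\psi$ is constant on $(0,1]$, and §EC.6 gives $Q(\pi^N)\to Q(F)$. ∎

## EC.8. Proof of Theorem 2

Let $P_k$ be the steady-state probability that station $k$ is full, and let $u_k$ be its admission rate. Then $f=\sum_k\lambda_kP_k/\sum_k\lambda_k$.

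**Upper bound.** Start the system empty. By regeneration, time averages converge almost surely to their steady-state values. Fix $k$ with $\lambda_k>0$. Let $T_j$ be its $j$-th admission time, with $T_0=0$, and assign independent service times $S_j$ in order of admission.

We generate its admitted first-choice calls as follows. At time $T_{j-1}$, start a fresh exponential clock $E_j$ of rate $\lambda_k$, which runs only while the station is not full. Admit a first-choice call when the clock expires, unless an overflow call is admitted earlier. First-choice calls that find the station full come from a separate Poisson process. By memorylessness this gives the correct law, and the sequences $(E_j)$ and $(S_j)$ are independent.

Let $D_j$ be the $(j-n_k)$-th smallest of the numbers $T_i+S_i$ with $i<j$, and let $D_j=0$ for $j\le n_k$. The station is not full between $\max(T_{j-1},D_j)$ and $T_j$. Therefore
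$$T_j\le\max(T_{j-1},D_j)+E_j. \tag{EC.11}$$

Apply the time change
$$\phi(t)=t+\varepsilon\,\big|\{s\le t:\text{station }k\text{ is full at time }s\}\big|.$$
It preserves the lengths of intervals on which the station is not full. So (EC.11) also holds for the new admission times $\phi(T_j)$, with new service times that are at most $(1+\varepsilon)S_j$.

Let $\hat T_j$ solve (EC.11) with equality and with service times $(1+\varepsilon)S_j$. These are the admission times of an Erlang loss system with $n_k$ servers and offered load $(1+\varepsilon)a_k$. Order statistics are monotone, so induction gives $\phi(T_j)\le\hat T_j$ for all $j$.

Erlang's formula holds for every finite-mean service law (Sevastyanov 1957). Letting $j\to\infty$ therefore gives
$$\frac{u_k}{1+\varepsilon P_k}\ge\lambda_k\big(1-B(n_k,(1+\varepsilon)a_k)\big)\ge\lambda_k(1-B_\varepsilon).$$
Multiply by $1+\varepsilon P_k$, sum over $k$, and use $\sum_ku_k\le\sum_k\lambda_k$. We obtain $(1+\varepsilon f)(1-B_\varepsilon)\le1$, which is the first claim.

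Now let $n_k=n$ and $a_k=a\le n$, and write $B=B(n,a)$. Then
$$\frac{B}{1-B}=\frac{a^n/n!}{\sum_{i<n}a^i/i!}\le1,\qquad \frac{B_\varepsilon}{1-B_\varepsilon}\le(1+\varepsilon)^n\frac{B}{1-B}.$$
The first relation gives $B\le1/2$. Taking $\varepsilon=1/n$ then gives $f\le2enB$.

**Lower bound.** In the stationary system, give every call with first choice $k$ a potential service time at $k$, whether or not it is admitted. The number $\Pi$ of these calls whose potential service covers time $0$ is Poisson with mean $a$. The expected number among them that were refused is $aP_k$.

If $\Pi\ge n$ and none was refused, the station is full. Hence $\mathbb P(\Pi\ge n)\le(1+a)P_k$. On the other hand,
$$\mathbb P(\Pi\ge n)\ge\mathbb P(\Pi=n)=B\,\mathbb P(\Pi\le n)\ge B/2,$$
because $a\le n$ and a Poisson variable of integer mean $n$ has median $n$. Since $1+a\le2n$, we obtain $P_k\ge B/(4n)$ for every $k$. ∎
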